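\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\Y{\mathcal{Y}}
\def\F{\mathcal{F}}
\def\Est{\mathcal{E}}
\def\Cal{\mathcal{C}}
\def\HH{\operatorname{H}}
\def\im{\operatorname{Im}}
\def\re{\operatorname{Re}}
\def\dist{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}[theorem]{Remark}

\title{CHEM without Ground Truth: Which Reconstructions\\ Can Be Audited from Noisy Images Alone?}
\author{Claude}
\date{Autonomous unpublished manuscript}

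\begin{document}
\maketitle

\begin{abstract}
The Conformal Hallucination Estimation Metric (CHEM) of Li, Rosellon-Inclan, Kutyniok and Starck compares the wavelet or shearlet coefficients of a reconstruction with those of the true image. True images are often unavailable. We ask for which reconstruction models, under Gaussian noise, CHEM can be calibrated and estimated from $N$ noisy measurements at the supervised rate $N^{-1/2}$. We answer this question for all deterministic measurable models. The rate is attainable exactly when each reconstructed coefficient, minus one half of its direct measurement, is the boundary value of a Pick function of that measurement. In that case the law of the unobserved residual can be simulated exactly, and the finite-sample guarantees of CHEM hold unchanged. For models with finite mean error, the condition says that the coefficient is affine in its own measurement with slope at least $1/2$. Consequently, a model that improves on direct inversion by more than a factor of four in mean squared error, even at one image, cannot be audited at the supervised rate. Over unrestricted image distributions, every ReLU network outside this class loses a power of $N$, and the worst-case rate over all models is $(\log N)^{-1/2}$.
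\end{abstract}

\section{Introduction}

Learned reconstruction methods can produce convincing structures that the observed object does not contain. Li et al.~\cite{chem} proposed CHEM to measure this effect. Each wavelet or shearlet coefficient of the prediction receives a conformal interval, and CHEM records how far the true coefficient falls outside it. Both steps use ground-truth images, which are described in \cite{chem} as necessary. In astronomy and microscopy, noisy images are plentiful and clean ones are scarce.

The mean squared error (MSE) also appears to need ground truth, yet Stein's unbiased risk estimate (SURE) \cite{stein} removes this need for a very large class of models. The deconvolution pipeline evaluated in \cite{chem} is itself tuned by SURE. It is therefore natural to ask:
\begin{quote}
\emph{For which reconstruction models can noisy images replace ground truth in CHEM?}
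\end{quote}
CHEM depends on the tails of each coefficient residual, so a formula for the second moment does not settle the question. The answer turns out to be a rigid class of models, which comes from complex analysis.

\subsection{Related Work}

The hallucination maps of Bhadra et al.~\cite{bhadra} compare null-space components with the true image. Iagaru et al.~\cite{iagaru} avoid ground truth for the image under assessment and bound the size of hallucinated details through the geometry of feasible sets. They do not estimate the distribution of a residual.

Closest in aim are the self-supervised conformal methods of Everink et al.~\cite{everink} and Aldridge et al.~\cite{aldridge}. They replace a quadratic whole-image score by SURE. The resulting calibration is approximate and relies on SURE being accurate in high dimension, an effect that is absent for a single coefficient. Einbinder et al.~\cite{einbinder} give conditions under which calibration on noisy labels is conservative, and Cohen et al.~\cite{cohen} reduce the excess coverage by deconvolution. The method of \cite{cohen} assumes that the label noise is independent of the model input. In our problem the same noise drives both.

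Denoisers that are affine in the central pixel, with slope and intercept computed from the other pixels, were introduced by Cha and Moon \cite{cha} to permit training with an unbiased MSE estimate; see also \cite{batson,laine}. Auxiliary Gaussian noise is used for risk estimation in the coupled bootstrap \cite{oliveira}, whose target is the risk at an increased noise level. We assess the given model at the given noise level.

Several of our tools have a history. Imaginary shifts of Gaussian observations were used for unbiased estimation by Stefanski \cite{stefanski}. The passage from two-point bounds to unbiased estimators is Barankin's argument \cite{barankin}, and Polyanskiy and Wu \cite{pw} develop the general duality. Pick functions with real boundary values appear in Letac's description of the maps that preserve Cauchy laws \cite{letac}, and the infinitely divisible laws in our construction are of the kind studied by Bondesson \cite{bondesson}. Lemma~\ref{lem:rigid} is in the spirit of results that deduce analyticity from conditions on all powers of a function \cite{rudin,hl}. The kernel estimators and band-limited perturbations behind Section~\ref{sec:cost} are adapted from Gaussian deconvolution \cite{fan,bc}. To our knowledge, the characterization in Theorem~\ref{thm:main} is new.

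\subsection{Contributions}
\begin{itemize}
\item \textbf{Characterization.} We determine all deterministic models for which CHEM, or its conformal radius, can be learned from noisy data at rate $N^{-1/2}$. No regularity of the model is assumed. The answer is the same even if the images are known to lie in an arbitrarily small ball.
\item \textbf{Exact calibration.} For all these models we construct a surrogate residual, computed from the measurement alone, that has exactly the law of the true residual.
\item \textbf{Limits for other models.} We prove a sharp accuracy barrier of $6$\,dB, a polynomial loss for every ReLU network outside the class, and the optimal model-agnostic rate.
\end{itemize}

\subsection{Impact and Future Directions}
Whether a model can be audited efficiently without ground truth is decided by its architecture. A network that is blind to the coefficient it predicts, combined with a linear skip connection of gain at least $1/2$, can be calibrated exactly on deployment data. No other ReLU network has this property. Other noise laws and randomized reconstructions are natural next cases.

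\section{Methodology}

\subsection{Notations}
We write $\varphi$ for the standard Gaussian density in any dimension, $|\cdot|$ for the Euclidean norm, $e_1$ for the first coordinate vector, and $\CC_+$ for the open upper half-plane. A \emph{Pick function} is a holomorphic $\Psi:\CC_+\to\CC$ with $\im\Psi\ge0$. Its \emph{boundary function} is $\Psi(s+i0)=\lim_{\kappa\downarrow0}\Psi(s+i\kappa)$, which exists for almost every real $s$. Examples are $z$, $-1/z$ and $\tan z$. \emph{Piecewise linear} means continuous and affine on each of finitely many polyhedra covering the space. This includes all U-shaped ReLU networks.

\subsection{Quantification of hallucinations without ground truth}
An image $Y\in\RR^{t'}$ is drawn from an unknown distribution $\pi$ on a Borel set $\Y$. We observe
\[
X=AY+\sigma Z\in\RR^t,\qquad Z\sim\mathcal N(0,I_t)\text{ independent of }Y,
\]
where $A$ and $\sigma>0$ are known. The model is a fixed Borel map $\Phi:\RR^t\to\RR^{t'}$. Let $w_j\ne0$ be the $j$-th row of the dictionary $W$.

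\begin{assumption}\label{ass}
The matrix $A$ has full row rank, $w_j=A^\top u_j$ for some $u_j$, and $\Y$ has nonempty interior.
\end{assumption}

This assumption is in force throughout. It covers every coefficient in denoising and in invertible deconvolution, for instance with $\Y=[0,1]^{t'}$. If $w_j$ is outside the row space of $A$, even noiseless data do not determine $\langle w_j,Y\rangle$.

The \emph{direct measurement} $\langle u_j,X\rangle$ equals $\langle w_j,Y\rangle$ plus Gaussian noise of standard deviation $\sigma_j=\sigma|u_j|$. We fix $j$ and use $\sigma_j$ as the unit. Choose an orthogonal matrix $O$ with first row $u_j^\top/|u_j|$, and set
\[
(S,V)=OX/\sigma\in\RR\times\RR^{t-1},\qquad m=OAY/\sigma,\qquad f(x)=\langle w_j,\Phi(\sigma O^\top x)\rangle/\sigma_j .
\]
Given the image, $(S,V)\sim\mathcal N(m,I_t)$, and we write $\EE_m$ for this expectation. The true coefficient is $y=m_1$, its direct measurement is $S$, and $V$ is the rest of the data. The residual is
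\[
\eta=f(S,V)-y .
\]
With a constant radius $R\ge0$ and threshold $\theta>0$, the CHEM value \cite{chem} of the coefficient is
\[
\HH_{R,\theta}(\pi)=\EE\,\ell_{R,\theta}(\eta),\qquad \ell_{R,\theta}(\eta)=\min\{(|\eta|-R)_+,\theta\}.
\]
The radius is meant to be the $(1-\alpha)$-quantile of $F_\pi(r)=\PP(|\eta|\le r)$.

\begin{definition}[Audit errors]
Given independent measurements $X_1,\dots,X_N$ and no clean images, the estimation error and the calibration error are
\[
\Est_N=\sup_{R\ge0,\ 0<\theta\le1}\ \inf_{\widehat H}\ \sup_{\pi}\ \EE\big|\widehat H-\HH_{R,\theta}(\pi)\big|,
\qquad
\Cal_N=\sup_{0<\alpha<1}\ \inf_{\widehat R}\ \sup_\pi\ \EE\big|F_\pi(\widehat R)-(1-\alpha)\big| .
\]
Here $\pi$ ranges over all distributions on $\Y$. The estimators $\widehat H\in\RR$ and $\widehat R\in[0,\infty]$ may be randomized and may depend on $\Phi$ and on the parameters.
\end{definition}

The suprema over the parameters exclude trivial cases, such as a radius so large that CHEM vanishes identically. With ground truth, the estimation error is $O(N^{-1/2})$ for every model. So is the calibration error when the residual has no atoms.

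\subsection{Surrogate residuals}

\begin{definition}[Surrogate residual]
A surrogate residual is a random variable $\eta^*$, generated from $X$ and independent randomness by a fixed rule, such that $(\eta^*,V)$ and $(\eta,V)$ have the same law for every image $Y\in\RR^{t'}$.
\end{definition}

A surrogate makes ground truth entirely redundant for the coefficient. Our main result shows that there is no other way to reach the supervised rate.

\begin{theorem}[Characterization]\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\liminf_{N\to\infty}\sqrt N\,\Est_N<\infty$.
\item[(ii)] $\liminf_{N\to\infty}\sqrt N\,\Cal_N<\infty$.
\item[(iii)] A surrogate residual exists.
\item[(iv)] For almost every $v$, the function $s\mapsto f(s,v)-s/2$ agrees almost everywhere with the boundary function of a Pick function $\Psi_v$.
\end{enumerate}
When they hold, $\Est_N\le1/(2\sqrt N)$ and $\Cal_N\le1/\sqrt N$ for every $N$, and a surrogate is given by
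\begin{equation}\label{eq:kernel}
\EE\big[e^{i\omega\eta^*}\mid S=s,\,V=v\big]=\exp\big\{i\omega\big(\Psi_v(s+i\omega)-s/2\big)\big\},\qquad\omega>0 .
\end{equation}
\end{theorem}

The proof is in Sections~\ref{pf:suff} and~\ref{pf:nec}. We call the coefficient \emph{auditable} if these conditions hold. A mild integrability condition leaves only the affine Pick functions.

\begin{corollary}\label{cor:affine}
Suppose that $\EE_m|\eta|<\infty$ for one $m$. Then the coefficient is auditable if and only if, almost everywhere,
\begin{equation}\label{eq:affine}
f(s,v)=a(v)\,s+b(v)\qquad\text{with}\quad a(v)\ge\tfrac12 .
\end{equation}
In that case, with $G\sim\mathcal N(0,1)$ independent of everything else, a surrogate is
\begin{equation}\label{eq:root}
\eta^*=f(S,V)-S+\sqrt{2a(V)-1}\;G .
\end{equation}
If $f$ is also piecewise linear, then $a$ is constant.
\end{corollary}

The proof is in Section~\ref{pf:cor}. Formula \eqref{eq:root} is a randomized square root of SURE, since $\EE[(\eta^*)^2\mid X]=(f-S)^2+2\partial_sf-1$.

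\begin{algorithm}[ht]
\caption{CHEM without ground truth, for auditable coefficients}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Measurements $X_1,\dots,X_{N+M}$, model $\Phi$, dictionary $W$, level $\alpha$, threshold $\theta$
\FORALL{coefficients $j$}
\STATE Draw a surrogate $\eta^*_{n,j}$ from each $X_n$ by \eqref{eq:kernel} or \eqref{eq:root}
\STATE $\widehat R_j\leftarrow$ the $\lceil(1-\alpha)(N+1)\rceil$-th smallest of $\sigma_j|\eta^*_{1,j}|,\dots,\sigma_j|\eta^*_{N,j}|,\infty$
\STATE $\widehat H_j\leftarrow M^{-1}\sum_{n>N}\ell_{\widehat R_j,\theta}(\sigma_j\eta^*_{n,j})$
\ENDFOR
\STATE \textbf{Output:} the radii $\widehat R_j$, the values $\widehat H_j$, and the average of the $\widehat H_j$
\end{algorithmic}
\end{algorithm}

For each $j$, the output of Algorithm~\ref{alg} has the same law as that of the supervised algorithm. Thus a new \emph{true} coefficient is missed with probability between $\alpha-1/(N+1)$ and $\alpha$. Given the radii, Hoeffding's inequality bounds the error of each $\widehat H_j$, or of their average, by $\theta\sqrt{\log(2/\delta)/(2M)}$ with probability at least $1-\delta$. These are the guarantees of \cite{chem}. Since the joint law with $V$ is preserved, the radius may also depend on $V$. A surrogate does not reveal the realized error in a particular image, and it need not reproduce the dependence between coefficients.

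\subsection{Relationship between auditability and MSE}

\begin{proposition}[The $6$\,dB barrier]\label{prop:barrier}
If a surrogate residual exists, then $|\EE_me^{i\omega\eta}|\le e^{-\omega^2/8}$ for all $m$ and all real $\omega$. In particular, $\eta$ has a density and $\EE_m\eta^2\ge1/4$.
\end{proposition}

The proof is in Section~\ref{pf:barrier}. The constant is attained by $f(s,v)=s/2$ at $y=0$. Direct inversion has $\EE_m\eta^2=1$. Hence, if a model reduces this error by more than a factor of four at even one image, then $\sqrt N\Est_N\to\infty$ and $\sqrt N\Cal_N\to\infty$. For denoising with a Parseval frame, summing over $j$ shows that a model whose coefficients are all auditable gains at most $10\log_{10}4\approx6.02$\,dB in MSE.

\begin{Remark}\label{rem:random}
Proposition~\ref{prop:barrier} also holds for randomized models, with the same proof. The implication (i)$\Rightarrow$(iii) does not. Let the model ignore the data and output a sample from an even density $p$ with variance below $1/4$ and smooth, compactly supported Fourier transform. No surrogate exists. However, $p=D*\varphi$ for some $D\in L_1$, so $(\ell_{R,\theta}*D)(S)$ is a uniformly bounded unbiased estimator of CHEM.
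\end{Remark}

\section{Understanding the Cost of Missing Ground Truth}\label{sec:cost}

We now quantify the loss for models that are not auditable. In this section $\Y=\RR^{t'}$, so that the audit is distribution-free in the same sense as supervised CHEM. Consistent estimation is always possible, but it may take exponentially many images.

\begin{theorem}[Model-agnostic rate]\label{thm:log}
There is an absolute constant $C$ such that $\Est_N\le C(\log N)^{-1/2}$ for every model, every dimension and every $N\ge2$. If $f$ is constant on a set of positive measure, then $\min\{\Est_N,\Cal_N\}\ge c_f(\log N)^{-1/2}$ for some $c_f>0$ and all large $N$.
\end{theorem}

The proof is in Section~\ref{pf:log}. For ReLU networks, a gap separates the supervised rate from all other rates. For $\gamma\in\RR^t$ with $\gamma_1<1/2$, define
\[
\rho(\gamma)=\frac{|\gamma|^2}{|e_1-\gamma|^2}\in[0,1).
\]

\begin{theorem}[Gap for ReLU networks]\label{thm:gap}
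Let $f$ be piecewise linear and not auditable. Then there is $\rho<1$ such that
\[
\min\{\Est_N,\Cal_N\}\ge N^{-\rho/2-o(1)} .
\]
If $f$ has gradient $\gamma$ on some nonempty open set and $\gamma_1<1/2$, one may take $\rho=\rho(\gamma)$. If $f$ is affine with such a gradient, then $\Est_N=N^{-\rho(\gamma)/2+o(1)}$.
\end{theorem}

The proof is in Section~\ref{pf:gap}. The number $|\gamma|$ is the local noise gain of the network relative to direct inversion. A single linear region with $|\gamma|\le0.1$ gives $\rho\le1/81$. Accuracy $\delta$ then requires at least $\delta^{-162+o(1)}$ noisy images as $\delta\to0$, whereas $\delta^{-2}$ supervised pairs suffice.

\section{Examples}

\paragraph{Tikhonov deconvolution.}
The first stage of the astronomical pipeline in \cite{chem} is the matrix $\Phi_\lambda=(A^\top A+\lambda\Gamma^\top\Gamma)^{-1}A^\top$. Its $j$-th coefficient is auditable exactly when
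\[
\langle u_j,A\Phi_\lambda u_j\rangle\ge\tfrac12|u_j|^2,
\]
that is, when a weighted mean of the filter factors is at least $1/2$. Otherwise the distribution-free rate is $N^{-\rho/2+o(1)}$, with $\rho=|\Phi_\lambda^\top w_j|^2/|u_j-\Phi_\lambda^\top w_j|^2$.

\paragraph{Thresholding.}
Soft and hard thresholding in an orthonormal wavelet basis map an interval to zero. Their distribution-free rate is therefore of order $(\log N)^{-1/2}$. The same holds for the garrote $f(s)=(s-\lambda/s)\mathbf 1_{\{s^2>\lambda\}}$ with $\lambda>0$.

\paragraph{A nonlinear auditable rule.}
Without its dead zone, the garrote becomes $f(s)=s-\lambda/s$. This is auditable, because $z/2-\lambda/z$ is a Pick function. Let $Q$ be the sum of a Poisson($\lambda$) number of independent standard exponential variables, and let $Z,G$ be standard normal, all independent. Formula \eqref{eq:kernel} gives
\[
Z-\frac{\lambda}{y+Z}\ \overset{d}{=}\ G-\frac{Q}{y+Z}\qquad\text{for every }y\in\RR .
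\]
The left side is the residual. The right side can be generated from the observation $y+Z$ alone.

\section{Conclusions and Discussion}

For deterministic models under Gaussian noise, CHEM can be learned from noisy data at the supervised rate precisely when the residual can be simulated exactly. The models with this property are described by Pick functions, and they cannot suppress more than three quarters of the noise power.

Our lower bounds are worst-case over image distributions, so they leave room for faster audits under structural assumptions on the images. On bounded image classes we show that the supervised rate fails outside the auditable class, but we do not determine the rate that replaces it. The exact exponent of a general ReLU network and the characterization for randomized models such as posterior samplers remain open.

\section{Theoretical Proofs}

\subsection{Notations and classical facts}
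We write $x=(s,v)$ and $\F h(\zeta)=\int h(x)e^{-i\zeta\cdot x}dx$. Constants $c,C$ may change from line to line. Since $A$ is onto, the set $\mathcal M=OA\Y/\sigma$ of possible means has nonempty interior. We use the following facts.

\begin{enumerate}
\item[(F1)] Every Pick function has the form
\[
\Psi(z)=c+\beta z+\int\Big(\frac1{\tau-z}-\frac{\tau}{1+\tau^2}\Big)\mu(d\tau),
\]
where $c\in\RR$, $\beta\ge0$, $\mu\ge0$ and $\int(1+\tau^2)^{-1}d\mu<\infty$. Conversely, every such expression is a Pick function. It has finite vertical limits almost everywhere, and $\Psi(i\kappa)/(i\kappa)\to\beta$ as $\kappa\to\infty$ \cite{donoghue}.

\item[(F2)] A bounded holomorphic function on $\CC_+$ is the Poisson integral of its boundary function. The Hardy space $H^2$ consists of those $h\in L_2(\RR)$ whose Fourier transform vanishes on $(-\infty,0)$. For $p=1,2$, the $H^p$ norm controls the supremum on compact subsets of $\CC_+$. For $d\in H^1$, the function $d^*(s)=\sup_{\kappa>0}|d(s+i\kappa)|$ satisfies $\|d^*\|_{L_1}\le C\|d\|_{L_1}$ \cite[Chapters I--II]{garnett}.

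\item[(F3)] If subharmonic functions on a domain are locally uniformly bounded above, and their $\limsup$ is not identically $-\infty$, then it equals $-\infty$ only on a polar set. Relatively closed polar sets are removable for bounded holomorphic functions \cite[Sections 3.4--3.6]{ransford}.

\item[(F4)] For a Schwartz function $h$ on $\RR^t$, Fourier inversion gives
\[
[h]:=\sup_x(1+|x|)^{t+1}|h(x)|\le C\sum_{|k|\le t+1}\|\partial^k\F h\|_{L_1}.
\]
Also $\|h\|_{L_1}\le C[h]$.
\end{enumerate}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{pf:barrier}
\begin{proof}
By conjugation we may assume $\omega>0$. Fix $m_2,\dots,m_t$, and put $g(y)=\EE_me^{i\omega\eta}$. For any statistic $T$ with $|T|\le1$, the function $y\mapsto\int T(x)\varphi(x-m)dx$ is entire and bounded by $e^{(\im y)^2/2}$. We have two representations,
\[
g(y)=\EE_me^{i\omega\eta^*}\qquad\text{and}\qquad g(y)=e^{-i\omega y}\,\EE_me^{i\omega f}.
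\]
The first gives $|g|\le e^{\omega^2/8}$ on the strip $|\im y|\le\omega/2$. The second gives $|g|\le e^{-3\omega^2/8}$ on the line $\im y=-\omega/2$. By Hadamard's three-lines theorem, $|g|\le e^{-\omega^2/8}$ on $\RR$.

The characteristic function of $\eta$ is therefore integrable, so $\eta$ has a density. Finally, $\EE_m\eta^2\ge2\omega^{-2}\EE_m(1-\cos\omega\eta)\ge2\omega^{-2}(1-e^{-\omega^2/8})$, and we let $\omega\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: construction of the surrogate}\label{pf:suff}

\begin{proof}[Proof of (iv)$\Rightarrow$(iii)]
Let $k_\omega(s,v)$ be the right side of \eqref{eq:kernel}, and set $k_0=1$ and $k_{-\omega}=\overline{k_\omega}$. Fix $v$ as in (iv), and let $c,\beta,\mu$ represent $\Psi_v$ in (F1).

We first show that $\omega\mapsto k_\omega(s,v)$ is a characteristic function for almost every $s$. Take $s$ such that $\mu(\{s\})=0$ and $\Psi_v(s+i0)$ is finite. For real $\omega\neq0$, (F1) shows that $k_\omega(s,v)$ is the exponential of
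\[
i\omega\big(c+(\beta-\tfrac12)s\big)-\beta\omega^2+\int\Big(\frac{\tau-s}{\tau-s-i\omega}-1-\frac{i\omega\tau}{1+\tau^2}\Big)\mu(d\tau).
\]
The first fraction in the integral is the characteristic function of $E/(\tau-s)$, where $E$ is standard exponential. If $\mu$ is restricted to $[-n,n]$, we thus obtain the characteristic function of a sum of a constant, a Gaussian variable and an independent compound Poisson variable. As $n\to\infty$ these functions converge pointwise to $k_\omega(s,v)$. The limit is continuous at $\omega=0$ because $\Psi_v(s+i0)$ is finite. L\'evy's continuity theorem proves the claim.

By (F2), $e^{i\omega\Psi_v}$ is the Poisson integral of $s\mapsto e^{i\omega(f(s,v)-s/2)}$. This gives a version of $k_\omega(s,v)$ that is Borel in $(s,v)$ and continuous in $\omega>0$. The corresponding laws therefore form a Markov kernel, which we set to $\delta_0$ on the exceptional null set. Draw $\eta^*$ from this kernel.

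It remains to compare the laws. Put $F(z)=\Psi_v(z)+z/2$. For $\omega>0$ we have $|e^{i\omega F}|\le1$ on $\CC_+$. Cauchy's theorem and dominated convergence allow us to move the line of integration from $\RR$ to $\RR+i\omega$:
\begin{align*}
\int e^{i\omega(f(s,v)-y)}\varphi(s-y)\,ds
&=\int e^{i\omega(F(s+i\omega)-y)}\varphi(s+i\omega-y)\,ds\\
&=\int e^{i\omega(F(s+i\omega)-s)+\omega^2/2}\varphi(s-y)\,ds
=\int k_\omega(s,v)\varphi(s-y)\,ds .
\end{align*}
Hence $\eta$ and $\eta^*$ have the same characteristic function given the image and $V$.
\end{proof}

\begin{proof}[Proof of (iii)$\Rightarrow$(i) and (ii)]
The surrogates form an independent sample from the law of $\eta$. The empirical mean of $\ell_{R,\theta}(\eta^*_n)$ is unbiased with variance at most $1/(4N)$, so $\Est_N\le1/(2\sqrt N)$.

By Proposition~\ref{prop:barrier}, $F_\pi$ is continuous. Let $k=\lceil(1-\alpha)(N+1)\rceil$, and let $\widehat R$ be the $k$-th smallest of $|\eta^*_1|,\dots,|\eta^*_N|,\infty$. Then $F_\pi(\widehat R)$ is a uniform order statistic, or equals $1$ if $k=N+1$. It has mean $k/(N+1)$ and variance at most $1/(4N)$. Thus $\Cal_N\le1/(N+1)+1/(2\sqrt N)\le1/\sqrt N$.
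\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: necessity of the Pick condition}\label{pf:nec}

The proof needs two lemmas. The first is a form of Le Cam's two-point method. Put $\varepsilon_N=\min\{\Est_N,\Cal_N\}$. For an even $C^2$ function $g:\RR\to\CC$, define
\[
\|g\|_*=\sup|g|+\int_0^\infty(1+r)|g''(r)|\,dr,\qquad G_g(m)=\EE_mg(\eta).
\]
We use the notation $G_g$ for other bounded losses as well. All measures on $\mathcal M$ below lift to $\Y$: either they are finitely supported, or $\Y=\RR^{t'}$ and we use a right inverse of $A$.

\begin{lemma}\label{lem:two}
Let $\pi_0$ be a distribution on $\mathcal M$. Let $p$ be a complex measure on $\mathcal M$ with total mass zero and total variation at most one. Suppose that
\[
\Delta(p)^2:=\int\frac{|p*\varphi|^2}{\pi_0*\varphi}\le\frac1{4N}.
\]
Then $|\int G_{\ell_{R,\theta}}\,dp|\le16\varepsilon_N$ for $R\ge0$ and $0<\theta\le1$. Moreover, $|\int G_g\,dp|\le16\|g\|_*\varepsilon_N$ whenever $\|g\|_*<\infty$.
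\end{lemma}

\begin{proof}
It suffices to treat real $p=p_+-p_-$ with the constant $8$. Let $\lambda\le1/2$ be the common mass of $p_\pm$, and put $\pi_\pm=(1-\lambda)\pi_0+p_\pm$. The two laws of a measurement have $\chi^2$-divergence at most $2\Delta(p)^2$. The laws of $N$ measurements thus have Kullback--Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Consequently, if the losses of every decision under $\pi_+$ and $\pi_-$ sum to at least $\delta$, one of the two risks is at least $\delta/4$.

For estimation this gives $|\int G_{\ell_{R,\theta}}dp|\le4\Est_N$. For calibration, suppose that $\delta=|F_{\pi_+}(r)-F_{\pi_-}(r)|>0$, and let $1-\alpha$ be the midpoint of the two values. By monotonicity, the two coverage errors of any radius sum to at least $\delta/2$, so $\delta\le8\Cal_N$. Since $\ell_{R,\theta}(\eta)=\int_R^{R+\theta}\mathbf 1_{\{|\eta|>r\}}dr$, the first claim follows.

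If $\|g\|_*<\infty$, then $g'(\infty)=0$ and
\[
g(\eta)=g(0)-\int_0^\infty g''(r)\min\{|\eta|,r\}\,dr .
\]
The function $\min\{|\eta|,r\}$ is a sum of at most $1+r$ losses $\ell_{R,\theta}$ with $\theta\le1$. This gives the second claim.
\end{proof}

The second lemma turns approximate analyticity of high powers into exact analyticity.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $B\in L_2(\RR)$ be nonzero almost everywhere, and let $U$ be measurable with $|U|=1$. Suppose that $\delta_n=\dist_{L_2}(BU^n,H^2)$ satisfies $\delta_n^{1/n}\to0$. Then $U$ is the boundary function of a holomorphic function $\Theta$ on $\CC_+$ with $|\Theta|\le1$.
\end{lemma}

\begin{proof}
Let $h_n$ be the orthogonal projection of $BU^n$ onto $H^2$, and put $d_n=h_{n+1}h_{n-1}-h_n^2\in H^1$. Then
\[
\|h_n\|_{L_2}\le\|B\|_{L_2},\qquad\|d_n\|_{L_1}\le2\|B\|_{L_2}(\delta_{n-1}+\delta_n+\delta_{n+1}).
\]
On compact subsets of $\CC_+$, the $h_n$ are therefore uniformly bounded, and $d_n$ decays faster than any exponential. We construct $\Theta$ as the limit of $q_n=h_{n+1}/h_n$.

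\emph{Step 1: propagation.} Suppose that, at a point $z$, for some $n$ and some $0<r<1$,
\begin{equation}\label{eq:start}
|h_n|>r^n,\qquad|q_n|>2r,\qquad\sum_{k>n}r^{-2k}|d_k|\le r .
\end{equation}
We claim that, for every $k>n$,
\begin{equation}\label{eq:prop}
|h_k|\ge r^k,\qquad|q_k-q_{k-1}|\le r^{-2k}|d_k|,\qquad|q_k|\ge r .
\end{equation}
This follows by induction. The bounds at $k-1$ give $|h_k|=|q_{k-1}h_{k-1}|\ge r^k$. The identity $q_k-q_{k-1}=d_k/(h_kh_{k-1})$ gives the second bound. Summing the increments gives the third.

\emph{Step 2: convergence in the interior.} Let $\Omega=\{z\in\CC_+:\limsup_n|h_n(z)|^{1/n}>0\}$ and $z\in\Omega$. Choose $0<\varrho<1/2$ such that $\varrho^{-n}|h_n(z)|$ is unbounded. There are then arbitrarily large $n$ with
\[
|h_{n+1}(z)|>\varrho|h_n(z)|\qquad\text{and}\qquad|h_{n+1}(z)|>\varrho^{n+1}.
\]
For large such $n$, the identity $h_nh_{n+2}=h_{n+1}^2+d_{n+1}$ gives $|h_n(z)|\ge c\varrho^{2n}>\varrho^{3n}$. Hence, for one large $n$, condition \eqref{eq:start} holds with $r=\varrho^3$ throughout a neighborhood of $z$. By \eqref{eq:prop}, this neighborhood lies in $\Omega$, and $q_k$ converges locally uniformly there. So $\Omega$ is open and $\Theta=\lim q_k$ is holomorphic on $\Omega$. Since $h_k(z)$ is bounded in $k$, we have $|\Theta|\le1$.

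\emph{Step 3: boundary values.} By (F2), $\sum_k16^kd_k^*\in L_1$. Also $\sum_n|h_n-BU^n|\in L_2$. Fix $s$ at which both sums are finite, $B(s)\ne0$, and every $h_n$ has vertical limit $h_n(s)$. Almost every $s$ qualifies. Then
\[
|h_n(s)|\to|B(s)|,\qquad q_n(s)\to U(s),\qquad\tau_n:=\sum_{k>n}16^kd^*_k(s)\to0 .
\]
For each large $n$, condition \eqref{eq:start} therefore holds with $r=1/4$ at $s+i\kappa$ for all small $\kappa>0$. These points lie in $\Omega$, and \eqref{eq:prop} gives
\[
\limsup_{\kappa\downarrow0}|\Theta(s+i\kappa)-q_n(s)|\le\tau_n .
\]
Letting $n\to\infty$ shows that $\Theta(s+i0)=U(s)$. In particular $\Omega$ is nonempty.

\emph{Step 4: extension.} Apply (F3) to the subharmonic functions $n^{-1}\log|h_n|$. The relatively closed set $\CC_+\setminus\Omega$ is polar, so $\Theta$ extends holomorphically to $\CC_+$ with the same bound.
\end{proof}

\begin{proof}[Proof that each of (i) and (ii) implies (iv)]
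Either condition gives $\liminf\sqrt N\varepsilon_N<\infty$. Let $m^0$ be an interior point of $\mathcal M$. Replacing $f(x)$ by $f(x+m^0)-m^0_1$ does not affect (iv), so we may assume that $\mathcal M$ contains a ball $\mathcal B$ centered at $0$.

\emph{Step 1: unbiased estimators.} Let $\|g\|_*<\infty$ and take $\pi_0=\delta_0$. Then $\Delta(p)$ is the norm of $(p*\varphi)/\varphi$ in $L_2(\varphi)$. Let $p\ne0$ be finitely supported in $\mathcal B$ with mass zero. For large $N$, Lemma~\ref{lem:two} applies to $p/(2\sqrt N\Delta(p))$. Letting $N\to\infty$ along a subsequence, we obtain
\[
\Big|\int G_g\,dp\Big|\le C\|g\|_*\Delta(p).
\]
The same bound, with a larger $C$, holds if $p$ has arbitrary mass $\lambda$, because $\Delta(p)^2=|\lambda|^2+\Delta(p-\lambda\delta_0)^2$ and $|G_g(0)|\le\|g\|_*$. The Riesz representation theorem now provides $T_g$ with
\begin{equation}\label{eq:unbiased}
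\|T_g\|_{L_2(\varphi)}\le C\|g\|_*,\qquad\int T_g(x)\varphi(x-m)\,dx=\int g(f(x)-m_1)\varphi(x-m)\,dx\quad(m\in\mathcal B).
\end{equation}

\emph{Step 2: imaginary means.} Suppose in addition that $g$ is entire and bounded on horizontal strips. Both sides of the identity in \eqref{eq:unbiased} are then entire in $m$, so it holds on $\CC^t$. Take $m=i(\xi,\zeta)$ with $\xi\in\RR$ and $\zeta\in\RR^{t-1}$. After cancelling a common factor,
\[
\iint T_g(s,v)\,e^{i\xi s+i\zeta\cdot v}\varphi(s)\varphi(v)\,ds\,dv=\iint g(f(s,v)-i\xi)\,e^{i\xi s+i\zeta\cdot v}\varphi(s)\varphi(v)\,ds\,dv .
\]
By uniqueness of the Fourier transform in $v$, the integrals over $s$ agree for almost every $v$. The Cauchy--Schwarz inequality gives, for every $\xi$,
\begin{equation}\label{eq:key}
\int\Big|\int g(f(s,v)-i\xi)\,e^{i\xi s}\varphi(s)\,ds\Big|^2\varphi(v)\,dv\le C\|g\|_*^2 .
\end{equation}

\emph{Step 3: choice of losses.} Define
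\[
\chi_0(z)=\Big(\frac{\sin(z/4)}{z/4}\Big)^4,\qquad\chi_1(z)=\chi_0(z-2\pi).
\]
These functions and their first two derivatives are bounded by $Ce^{|\im z|}(1+|z|)^{-4}$. They are nonnegative on $\RR$. Since $|\sin|^2+|\cos|^2\ge1$ on $\CC$,
\begin{equation}\label{eq:window}
\max\{|\chi_0(z)|,|\chi_1(z)|\}\ge(|z|+2\pi)^{-4}.
\end{equation}
For $\chi\in\{\chi_0,\chi_1,\chi_0+\chi_1\}$, put
\[
M_v(\omega,\xi)=\int\chi(f(s,v))\,e^{i\omega f(s,v)+i\xi s}\varphi(s)\,ds .
\]
Given $\omega\ge4$ and $\xi\ge0$, use the even function
\[
g(z)=e^{i\omega z}\chi(z+i\xi)+e^{-i\omega z}\chi(-z+i\xi),
\]
for which $\|g\|_*\le C\omega^2e^{\xi}$. For real $r$,
\[
g(r-i\xi)=e^{\omega\xi}e^{i\omega r}\chi(r)+e^{-\omega\xi}e^{-i\omega r}\chi(-r+2i\xi).
\]
The last term is bounded by an absolute constant. Thus \eqref{eq:key} gives
\[
\int|M_v(\omega,\xi)|^2\varphi(v)\,dv\le C\omega^4e^{-2(\omega-1)\xi}.
\]
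Define $J_\omega(v)=\int_0^\infty e^{2(\omega-2)\xi}|M_v(\omega,\xi)|^2d\xi$. Then $\int J_\omega(v)\varphi(v)dv\le C\omega^4$. For every integer $k\ge1$, the series $\sum_{n\ge4k}n^{-6}J_{n/k}(v)$ is therefore finite almost everywhere. So, for almost every $v$ and all three windows,
\begin{equation}\label{eq:J}
J_{n/k}(v)\le C_{k,v}\,n^6\qquad(k\ge1,\ n\ge4k).
\end{equation}
Fix such a $v$ and omit it from the notation.

\emph{Step 4: holomorphic extension.} Take $\chi=\chi_0+\chi_1$, $B(s)=\chi(f(s))\varphi(s)>0$ and $U(s)=e^{i(f(s)+s)/k}$. With $\omega=n/k\ge4$, Plancherel's theorem gives
\[
\dist_{L_2}(BU^n,H^2)^2=\frac1{2\pi}\int_\omega^\infty|M(\omega,\xi)|^2d\xi\le e^{-2\omega(\omega-2)}J_\omega .
\]
By \eqref{eq:J} and Lemma~\ref{lem:rigid}, $e^{i(f(s)+s)/k}$ is the boundary function of a holomorphic $\Theta_k$ with $|\Theta_k|\le1$.

By (F2), $\Theta_k^k=\Theta_1$ for all $k$. The order of a zero of $\Theta_1$ would be divisible by every $k$, so there are no zeros. Hence $\Theta_1=e^{i\Psi}$ for a Pick function $\Psi$, and $\Theta_k=c_ke^{i\Psi/k}$ with $|c_k|=1$. On a set of full measure, the difference $D(s)=f(s)+s-\Psi(s+i0)$ satisfies $e^{iD(s)/k}=c_k$ for all $k$. So $D$ is real, and any two of its values differ by a multiple of $2\pi k$ for every $k$. Thus $D$ is constant, and we absorb it into $\Psi$. Now $F(z)=\Psi(z)-z$ has boundary function $f$.

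\emph{Step 5: the slope.} By (F1), $F(i\kappa)=ia\kappa+o(\kappa)$ as $\kappa\to\infty$, where $a=\beta-1$. We show that $a\ge1/2$. For $\chi\in\{\chi_0,\chi_1\}$ and an integer $n\ge4$, put
\[
h(z)=\chi(F(z))\,e^{inF(z)}\varphi(z),\qquad\kappa=n-3 .
\]
Since $\im F(z)\ge-\im z$, we have $|h(z)|\le Ce^{(n+1)\im z}|\varphi(z)|$. Moving the line of integration gives
\[
\int h(s+i\kappa)e^{i\xi s}ds=e^{\kappa\xi}M(n,\xi).
\]
We invert this transform, using $|M|\le C$ for $\xi<0$ and the Cauchy--Schwarz inequality for $\xi>0$. By \eqref{eq:J},
\[
|h(i\kappa)|\le\int e^{\kappa\xi}|M(n,\xi)|\,d\xi\le C+J_n^{1/2}\le C_vn^3 .
\]
On the other hand, by \eqref{eq:window}, one of the two windows satisfies
\[
|h(i\kappa)|\ge c_vn^{-4}\exp\{\kappa^2/2-n\im F(i\kappa)\}=\exp\{(\tfrac12-a)n^2+o(n^2)\}.
\]
Letting $n\to\infty$ gives $a\ge1/2$, that is, $\beta\ge3/2$. By (F1), $F(z)-z/2=\Psi(z)-3z/2$ is a Pick function. This is (iv).
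\end{proof}

\subsection{Proof of Corollary~\ref{cor:affine}}\label{pf:cor}
\begin{proof}
Assume (iv). By Fubini's theorem, $\psi(s)=f(s,v)-s/2$ is locally integrable for almost every $v$. Let $P_z(s)=\im z/(\pi|s-z|^2)$ be the Poisson kernel. By (F2),
\[
\im\Psi_v(z)=\lim_{\omega\downarrow0}\frac{1-\re e^{i\omega\Psi_v(z)}}\omega=\lim_{\omega\downarrow0}\int P_z(s)\,\frac{1-\cos\omega\psi(s)}\omega\,ds .
\]
The last fraction is nonnegative, is at most $|\psi(s)|$, and tends to zero. So bounded intervals contribute nothing to the limit. Since $P_z(s)/P_i(s)\to\im z$ as $|s|\to\infty$, we get $\im\Psi_v(z)=\im z\cdot\im\Psi_v(i)$. Hence $\Psi_v$ is affine with nonnegative slope, which is \eqref{eq:affine}.

Conversely, assume \eqref{eq:affine}. Given the image and $V=v$, both $\eta$ and \eqref{eq:root} are Gaussian with mean $(a-1)y+b$. Their variances are $a^2$ and $(a-1)^2+2a-1=a^2$.

If $f$ is piecewise linear, continuity extends \eqref{eq:affine} to all $(s,v)$, with $a(v)=f(1,v)-f(0,v)$. This function is continuous and takes finitely many values, so it is constant.
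\end{proof}

\subsection{Proof of Theorem~\ref{thm:log}}\label{pf:log}
From now on $\mathcal M=\RR^t$. In Lemma~\ref{lem:two} we take $\pi_0$ with density proportional to $(1+|m|)^{-t-1}$. Then $\pi_0*\varphi\ge c(1+|x|)^{-t-1}$, and so
\begin{equation}\label{eq:Delta}
\Delta(p)\le C\,[p*\varphi].
\end{equation}

\begin{proof}[Upper bound]
The function $G_v(y)=\int\ell_{R,\theta}(f(s,v)-y)\varphi(s-y)ds$ takes values in $[0,1]$ and is $2$-Lipschitz. Fix an even real Schwartz function $K$ with $\int K=1$ and $\F K$ supported in $[-1,1]$. For $\omega\ge1$, define $D$ by $\F D(\xi)=\F K(\xi/\omega)e^{\xi^2/2}$, and put $T(s,v)=(G_v*D)(s)$.

Since $D*\varphi=\omega K(\omega\,\cdot)$, the conditional mean of $T$, given the image and $V=v$, is within $C/\omega$ of $G_v(y)$. By (F4) in dimension one, $|T|\le\|D\|_{L_1}\le C\omega^3e^{\omega^2/2}$. The empirical mean of $T$ thus has error at most $C/\omega+C\omega^3e^{\omega^2/2}/\sqrt N$. For $N\ge8$, take $\omega^2=\frac12\log N$. For smaller $N$, use $\Est_N\le1$.
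\end{proof}

\begin{proof}[Lower bound]
Suppose that $f=y_0$ on a set of positive measure. Choose $\theta\in(0,1]$ such that the sets $\{f=y_0\pm\theta\}$ are null. The function $G(y)=\EE_{ye_1}\ell_{0,\theta}(\eta)$ is bounded and Lipschitz. By dominated convergence,
\[
G(y_0+h)=G(y_0)+c_1h+c_2|h|+o(|h|),\qquad c_2=\PP_{y_0e_1}(f=y_0)>0 .
\]
Choose a nonzero even real Schwartz function $K$ with $\|K\|_{L_1}\le1$ and $\F K\ge0$ supported in $\{1\le|\xi|\le2\}$. Then $\int K=\int yK(y)dy=0$, and
\[
\int|y|K(y)\,dy=-\frac1\pi\int\frac{\F K(\xi)}{\xi^2}\,d\xi\ne0 .
\]
Let $p$ be the measure $\omega K(\omega(y-y_0))dy$ on the first coordinate axis. A change of variables and dominated convergence give $\omega\int G\,dp\to c_2\int|y|K(y)dy$ as $\omega\to\infty$. By (F4) and \eqref{eq:Delta}, $\Delta(p)\le e^{-\omega^2/2+o(\omega^2)}$. For $\omega^2=2\log N$ and large $N$, Lemma~\ref{lem:two} gives $\varepsilon_N\ge c_f/\omega$.
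\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}\label{pf:gap}
The lower bound reduces to an oscillatory integral.

\begin{lemma}\label{lem:osc}
Let $f$ be continuous and $\gamma_1<1/2$. Suppose that, for some $\psi\in C_c^\infty(\RR^t)$ and $c>0$, the integral
\[
I(\omega)=\int\psi(x)\,e^{i\omega(f(x)-\gamma\cdot x)}dx
\]
satisfies $|I(\omega)|\ge c/\omega$ for all large $\omega$. Then $\varepsilon_N\ge N^{-\rho(\gamma)/2-o(1)}$.
\end{lemma}

\begin{proof}
Put $d=e_1-\gamma\ne0$. Let $\vartheta$ be a smooth cutoff, supported in the unit ball and equal to $1$ near $0$. Define $\psi_\omega$ by $\F\psi_\omega(\zeta)=\vartheta(\zeta/\sqrt\omega)\F\psi(\zeta)$. These functions are bounded in the Schwartz space, and $\|\psi_\omega-\psi\|_{L_1}=O(\omega^{-2})$. Define a complex density $p$ by
\[
\F p(\zeta)=\F\psi_\omega(\zeta-\omega d)\,e^{|\zeta-\omega e_1|^2/2}.
\]
This transform is supported within distance $\sqrt\omega$ of $\omega d$, so $p$ has mass zero for large $\omega$. By (F4) and \eqref{eq:Delta},
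\begin{equation}\label{eq:sizes}
\|p\|_{L_1}\le e^{|\gamma|^2\omega^2/2+o(\omega^2)},\qquad\Delta(p)\le e^{(|\gamma|^2-|d|^2)\omega^2/2+o(\omega^2)} .
\end{equation}
For real $\nu$, write
\[
\Lambda(\nu)=\int p(m)\,\EE_me^{i\nu\eta}\,dm=\int q_\nu(x)e^{i\nu f(x)}dx,\qquad\F q_\nu(\zeta)=\F p(\zeta+\nu e_1)e^{-|\zeta|^2/2}.
\]
Let $|\tau|\le\omega^{-3}$. Then
\[
\F q_{\omega+\tau}(\zeta)=\F\psi_\omega(\zeta+\omega\gamma+\tau e_1)\,e^{\tau\zeta_1+\tau^2/2}.
\]
On the support, the exponential is $1+O(\omega^{-2})$ and its derivatives are $O(\omega^{-3})$. By (F4), $q_{\omega+\tau}$ is within $O(\omega^{-2})$ of $\psi(x)e^{-i(\omega\gamma\cdot x+\tau s)}$ in $L_1$. Since $f$ is bounded on the support of $\psi$, it follows that $\Lambda(\omega+\tau)=I(\omega)+O(\omega^{-2})$.

The transform $\F q_{-\omega-\tau}$ is supported within $O(\sqrt\omega)$ of $\omega(2e_1-\gamma)$. As $|2e_1-\gamma|^2-|\gamma|^2=4(1-\gamma_1)>2$, (F4) gives $|\Lambda(-\omega-\tau)|\le e^{-\omega^2+o(\omega^2)}$.

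The function $\chi_0$ is the characteristic function of a symmetric law on $[-1,1]$. Hence $g(r)=\cos(\omega r)\chi_0(r/\omega^3)$ is an average of $\cos((\omega+\tau)r)$ over $|\tau|\le\omega^{-3}$. We conclude that
\[
\int G_g\,dp=\tfrac12I(\omega)+O(\omega^{-2}),\qquad\|g\|_*=O(\omega^8).
\]
Fix $\delta>0$, divide $p$ by $e^{(|\gamma|^2+\delta)\omega^2/2}$, and take $|d|^2\omega^2=\log N$. By \eqref{eq:sizes}, Lemma~\ref{lem:two} applies for large $N$. It gives
\[
\varepsilon_N\ge c\,\omega^{-9}N^{-(|\gamma|^2+\delta)/(2|d|^2)}.
\]
Since $\delta$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Suppose that $f$ has gradient $\gamma$ on an open set, with $\gamma_1<1/2$. Take a nonzero $\psi\ge0$ supported in a ball in that set. Then $|I(\omega)|$ is a positive constant, and Lemma~\ref{lem:osc} applies.

Suppose instead that $\partial_sf\ge1/2$ on every piece. These slopes are not all equal, since otherwise $f$ would have the form \eqref{eq:affine}. After refining the pieces to a hyperplane arrangement, we find two cells that share a facet and have different values of $\partial_sf$. Near a relative interior point $x^0$ of that facet,
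\[
f(x)=f(x^0)+\gamma^0\cdot(x-x^0)+\beta\,\big(n\cdot(x-x^0)\big)_+,
\]
where $n$ is a unit normal and $\beta n_1\ne0$. Choose a real $\lambda\notin\{0,\beta\}$ such that $\gamma=\gamma^0+\lambda n$ satisfies $\gamma_1<1/2$. Let $\psi\ge0$ be a small bump function that is positive at $x^0$. Let $\varrho(r)$ be its marginal in the variable $r=n\cdot(x-x^0)$. Up to a unimodular factor, integration by parts gives
\[
I(\omega)=\int_{-\infty}^0\varrho(r)e^{-i\omega\lambda r}dr+\int_0^\infty\varrho(r)e^{i\omega(\beta-\lambda)r}dr=\frac{i\beta\varrho(0)}{\omega\lambda(\beta-\lambda)}+O(\omega^{-2}).
\]
Lemma~\ref{lem:osc} applies again, with $\rho(\gamma)<1$.

It remains to prove the upper bound for $f(x)=\gamma\cdot x+b$. If $\gamma=0$, it is trivial. Otherwise put $\rho=\rho(\gamma)\in(0,1)$ and $d=e_1-\gamma$. The statistic $S'=-d\cdot(S,V)/|d|$ has law $\mathcal N(y',1)$ with $y'=-d\cdot m/|d|$. The residual has the law of $b+|d|(y'+\sqrt\rho\,G)$ with $G$ standard normal. Put $L(r)=\ell_{R,\theta}(b+|d|r)$ and
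\[
T=(L*D)(S'),\qquad\F D(\xi)=\vartheta_\omega(\xi)\,e^{(1-\rho)\xi^2/2}.
\]
Here $\vartheta_\omega$ is even and smooth, equals $1$ on $[-\omega,\omega]$, vanishes outside $[-\omega-1,\omega+1]$, and has derivatives bounded uniformly in $\omega$. By (F4), the bias of $T$ is at most
\[
\big\|\F^{-1}\big((1-\vartheta_\omega)e^{-\rho\xi^2/2}\big)\big\|_{L_1}\le e^{-\rho\omega^2/2+o(\omega^2)},
\]
and $|T|\le e^{(1-\rho)\omega^2/2+o(\omega^2)}$. With $\omega^2=\log N$, the empirical mean of $T$ has error at most $N^{-\rho/2+o(1)}$, uniformly in $\pi$, $R$ and $\theta\le1$.
\end{proof}

\end{document}
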